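\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\setlist[enumerate]{leftmargin=*,itemsep=1mm}

\newcommand{\amb}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ph}{\widehat P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dR}{{\rm d}R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{{\rm KL}(#1\,\|\,#2)}
\DeclareMathOperator{\TV}{TV}
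\DeclareMathOperator{\osc}{osc}

\title[Nonlinear DRO without Concavity]{Nonlinear Distributionally Robust Optimization\\ without Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Frank-Wolfe (FW) algorithm reduces nonlinear distributionally robust optimization (DRO) to worst-case expectation problems when the risk is concave in the distribution and smooth in the norm-free sense of Gateaux (G)-derivatives. We determine when concavity can be dropped, and at what price. All G-smooth risks can be maximized globally over a convex ambiguity set, with a bounded number of derivative evaluations for each accuracy, if and only if the set is uniformly integrable. A restarted FW algorithm achieves this: it draws a sample from a nominal distribution and exchanges the sample points, one at a time, for answers of the FW oracle. For smoothness constant $C$ and Kullback-Leibler radius $\rho$, one run is globally $\eps$-optimal with probability at least $\exp(-\widetilde O((C\rho/\eps)^2))$, whatever the dimension or cardinality of the support. For convex risks, such as regret, the exponent is $O(C\rho/\eps)$. Unconditional oracle lower bounds match both exponents, the first up to a squared logarithm. We deduce global guarantees for the min-max problem and for Wasserstein balls, and a duality formula for entropy-penalized nonlinear DRO.
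\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Gateaux derivative, Frank-Wolfe algorithm, global optimization, uniform integrability, oracle complexity

\section{Introduction}

A decision maker who does not trust any single distribution of an uncertain parameter $\xi$ can hedge against a family $\amb$ of them, called the ambiguity set. For an expected loss this gives
\begin{equation}\label{eq:LDRO}
\text{Linear DRO:}\qquad \min_{x\in\X}\ \sup_{P\in\amb}\ \E_P[\ell(x,\xi)].
\end{equation}
The inner problem is linear in $P$. Tractable reformulations and dedicated solvers exist for many losses and ambiguity sets \cite{KSW,CFS}. Replacing the expectation by a general risk leads to
\begin{equation}\label{eq:NDRO}
\text{Nonlinear DRO (NDRO):}\qquad F^*=\min_{x\in\X}\ \sup_{P\in\amb}\ F(x,P).
\end{equation}
The basic question about \eqref{eq:NDRO} is whether it can be solved by computing worst-case expectations, and how many are needed.

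\smallskip\noindent\textbf{Concave risks.}
Sheriff and Mohajerin Esfahani \cite{SM} give an answer under two hypotheses on $P\mapsto F(x,P)$. The first is G-smoothness, a bound $C$ on the curvature along line segments that involves no norm on distributions. The second is concavity. Under both, the FW algorithm finds an $\eps$-worst-case distribution from $O(C/\eps)$ worst-case expectations, for every convex $\amb$.

\smallskip\noindent\textbf{Nonconcave risks.}
Many objectives are G-smooth and not concave. Regret is convex in $P$, and its worst case over a Wasserstein ball is in general NP-hard to evaluate \cite{FB}. A loss that depends on several independent draws from $P$ usually gives a risk that is neither convex nor concave. For such risks, \cite{KFTSL} constructs convex relaxations and proves that they are asymptotically tight for concave losses. Without concavity, the usual FW guarantees concern stationary points \cite{LJ,GL} or assume a gradient domination inequality \cite{KBG}. A stationary point can underestimate the worst-case risk, so it does not certify that a decision is robust.

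\smallskip\noindent\textbf{Global optimization by sampling.}
The closest global results come from approximation algorithms. Dense constraint satisfaction problems are solved by guessing an optimal assignment on a small sample and completing it \cite{AKK,GGR,MS}. Our algorithm follows this idea, and our comparison of successive hybrids follows \cite{GGR,MS}. Bilinear games of size $N$ admit algorithms with running time $N^{O(\log N/\eps^2)}$ \cite{LMM,AIM}. Recently, \cite{BCCF} obtained quasi-polynomial schemes for polynomials of fixed degree over general convex sets. These results use the polynomial form of the objective. General smooth functions can be optimized over the entire simplex by grid search \cite{KHE}, but this requires sparse distributions to be feasible, which typically fails in DRO.

\smallskip\noindent\textbf{Contributions.}
We keep G-smoothness, in a two-sided form imposed on all distributions, and remove concavity.
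\begin{enumerate}[label=(\roman*)]
\item \textbf{When concavity can be dropped.} The number of derivative evaluations needed to maximize every $C$-smooth risk over $\amb$ is finite for all $\eps>0$ if and only if $\amb$ is uniformly integrable. We bound this number from both sides for every convex $\amb$ (Theorem~\ref{thm:dichotomy}).
\item \textbf{A globally convergent FW algorithm.} If $\amb$ has Kullback-Leibler (KL) radius $\rho$, then
\[
\frac C\eps\,\exp\big(O(\kappa^2\log^2(2\kappa))\big),\qquad \kappa=\frac{C\rho}{\eps},
\]
worst-case expectations suffice for $\eps\le C\min\{1,\rho\}$ (Theorem~\ref{thm:FW}, Corollary~\ref{cor:calls}). No polynomial structure or finite sufficient statistic is required. For convex risks, $\exp(O(\kappa))$ suffice (Proposition~\ref{prop:convex}).
\item \textbf{Optimal exponents.} For every $\rho$ and all small enough $\eps$, any randomized algorithm needs $\exp(\Omega(\kappa^2))$ worst-case expectations in general, and $\exp(\Omega(\kappa))$ for convex risks. This holds even when the risk is a known quadratic (Theorem~\ref{thm:lower}).
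\item \textbf{Consequences for NDRO.} We solve \eqref{eq:NDRO} globally when $F$ is convex in $x$, treat Wasserstein balls, and prove a duality formula for the KL-penalized problem (Section~\ref{sec:NDRO}).
\end{enumerate}
The main tool is an exchange inequality (Proposition~\ref{prop:exchange}). It says that the derivative of a G-smooth risk cannot overfit a sample, even when it is evaluated at distributions chosen after seeing that sample.

Section~\ref{sec:risk} introduces the risks and ambiguity sets, and Section~\ref{sec:derivatives} studies G-derivatives under sampling. Section~\ref{sec:FW} presents the algorithm, Section~\ref{sec:limits} the characterization and lower bounds, and Section~\ref{sec:NDRO} the consequences. All proofs are in Section~\ref{sec:proofs}.

\smallskip\noindent\textbf{Notations.}
The support $\Xi$ is a Polish space, $\M$ is the set of its Borel probability measures, and $\delta_a$ is the point mass at $a$. We write $\ip fP=\int f\,dP$, $\osc f=\sup f-\inf f$ and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. Thus $|\ip f{P-Q}|\le\osc(f)\TV(P,Q)$. Given $P,Q\in\M$ and $\gamma\in[0,1]$, we set $P_\gamma=P+\gamma(Q-P)$. We use $[k]=\{1,\dots,k\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

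\section{Worst-case Nonconcave Risk Measures}\label{sec:risk}

We first fix the decision and consider
\begin{equation}\label{eq:main}
R^*=\sup_{P\in\amb}R(P),
\end{equation}
where $\amb\subset\M$ is nonempty and convex. A distribution $P$ is \emph{$\eps$-optimal} if $P\in\amb$ and $R(P)\ge R^*-\eps$. The G-derivative of $R$ is $\dR(P;Q)=\lim_{\gamma\downarrow0}(R(P_\gamma)-R(P))/\gamma$.

\begin{definition}[Two-sided G-smoothness]\label{def:smooth}
Let $C>0$. A measurable risk $R:\M\to\RR$ is \emph{$C$-smooth} if there are bounded functions $g_P:\Xi\to\RR$, jointly measurable in $(P,\xi)$, such that for all $P,Q\in\M$ and $\gamma\in[0,1]$,
\begin{equation}\label{eq:smooth}
\dR(P;Q)=\ip{g_P}{Q-P}\qquad\text{and}\qquad \big|\dR(P_\gamma;P)+\dR(P;P_\gamma)\big|\le\gamma^2C .
\end{equation}
\end{definition}

For concave $R$ the sum in \eqref{eq:smooth} is nonnegative, and the inequality is that of \cite[Definition~3.6]{SM}. There it is imposed on $\amb$ only. We impose it on $\M$, because our algorithm starts at an empirical distribution that is usually infeasible.

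\begin{example}[G-smooth risks]\label{ex:risks}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \emph{Functions of moments.} Let $R(P)=r(\E_P[\psi(\xi)])$. Here $\psi$ takes values in a subset of diameter $D$ of a separable Hilbert space, and $r$ has an $L$-Lipschitz gradient. Then $C=LD^2$, by the Cauchy-Schwarz inequality. This includes squared kernel discrepancies and their differences.
\item \emph{Losses of several draws.} Let $R(P)=\E_{P^{\otimes m}}[h]$ with $0\le h\le1$, as in pairwise ranking. The second derivative of $\gamma\mapsto R(P_\gamma)$ is a sum of $m(m-1)$ terms in $[-2,2]$, so $C=2m(m-1)$.
\item \emph{Regret.} Let $R(P)=\E_P[\ell(x,\xi)]-\min_{y\in\X}\E_P[\ell(y,\xi)]$. Suppose $\X$ is compact and convex, and $\ell$ is bounded, $G$-Lipschitz and $\alpha$-strongly convex in its first argument. The minimizers for $P$ and $P_\gamma$ are at distance at most $2G\gamma/\alpha$. Hence $R$ is convex and $(4G^2/\alpha)$-smooth, in any dimension.
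\end{enumerate}
\end{example}

Concavity will be replaced by a condition on the size of $\amb$, which also needs no metric on $\Xi$.

\begin{definition}[Size of an ambiguity set]\label{def:size}
The set $\amb$ has \emph{KL radius $\rho$ around $\Ph\in\M$} if $\KL P\Ph\le\rho$ for all $P\in\amb$. For $\eta\in(0,1)$, let $\Lambda_\eta(\amb)\in[1,\infty]$ be the infimum of all $\Lambda\ge1$ for which some $\Ph\in\M$ satisfies
\begin{equation}\label{eq:UI}
P(A)\le\Lambda\Ph(A)+\eta\qquad\text{for all }P\in\amb\text{ and all Borel sets }A .
\end{equation}
We call $\amb$ \emph{uniformly integrable} if $\Lambda_\eta(\amb)<\infty$ for every $\eta$.
\end{definition}

Mixing the measures $\Ph$ for $\eta=1/2,1/3,\dots$ shows that this is uniform integrability of the densities with respect to one dominating probability measure.

\begin{example}[Ambiguity sets]\label{ex:sets}
Any subset of a KL ball has finite KL radius, including those cut out by moment or marginal constraints. So does any subset of a $\chi^2$ ball, since ${\rm KL}\le\log(1+\chi^2)$. If $|\Xi|=N$, every $\amb$ has KL radius $\log N$ around the uniform distribution. By the de la Vall\'ee Poussin criterion, all these sets are uniformly integrable, as is every $\phi$-divergence ball with superlinear $\phi$. A Wasserstein ball of positive radius around an empirical distribution on $\RR^d$ is not, because it contains infinitely many mutually singular translates of its center.
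\end{example}

\section{Derivatives of Risk Measures under Sampling}\label{sec:derivatives}

Throughout this section $R$ is $C$-smooth. Although \eqref{eq:smooth} concerns one segment at a time, it controls the whole function $g_P$.

\begin{lemma}[Stability of G-derivatives]\label{lem:stable}
For all $P,Q\in\M$ and $\gamma\in[0,1]$,
\begin{align}
|R(P_\gamma)-R(P)-\gamma\ip{g_P}{Q-P}|&\le C\gamma^2/2,\label{eq:taylor}\\
\osc(g_{P_\gamma}-g_P)&\le5C\gamma,\label{eq:step}\\
\osc(g_Q-g_P)&\le10C\TV(P,Q).\label{eq:lip}
\end{align}
\end{lemma}

\begin{lemma}[Sampled G-derivatives]\label{lem:sample}
Let $P=\frac1m\sum_{i=1}^mP_i$ and $S=\frac1m\sum_{i=1}^m\delta_{\zeta_i}$, where $\zeta_i\sim P_i$ are independent. Fix $a,b\in\Xi$ and put $\Delta=\ip{g_S-g_P}{\delta_a-\delta_b}$. Then
\[
|\E R(S)-R(P)|\le\frac Cm,\qquad |\E\Delta|\le\frac{4C}{\sqrt m},\qquad (\E\Delta^2)^{1/2}\le\frac{7C}{\sqrt m}.
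\]
\end{lemma}

Now take points $\xi_1,\dots,\xi_k$ and exchange them, in order, for distributions $Q_1,\dots,Q_k$:
\begin{equation}\label{eq:hybrid}
P_t=\frac1k\Big(\sum_{s\le t}Q_s+\sum_{s>t}\delta_{\xi_s}\Big),\qquad t=0,\dots,k .
\end{equation}
To first order, step $t$ changes the risk by $\frac1k\ip{g_{P_{t-1}}}{Q_t-\delta_{\xi_t}}$. For random points, we would like to replace $\delta_{\xi_t}$ by its conditional law. The obstacle is that $Q_1,\dots,Q_{t-1}$, and with them $g_{P_{t-1}}$, may depend on $\xi_t$ in any way. A KL bound on the $Q_s$ is enough to control this dependence. For $k\rho\ge1$, define
\begin{equation}\label{eq:ek}
e_k=C\sqrt{\rho/k}\,\log_2(2k\rho).
\end{equation}
Note that $e_k\ge C/k$.

\begin{proposition}[Exchange inequality]\label{prop:exchange}
Let $\boldsymbol\xi=(\xi_1,\dots,\xi_k)$ be random, and let $U_t$ be the conditional law of $\xi_t$ given $\xi_{>t}=(\xi_{t+1},\dots,\xi_k)$. Let $Q_1,\dots,Q_k\in\M$ be arbitrary measurable functions of $\boldsymbol\xi$. Suppose that $k\rho\ge1$ and that, for some fixed $\Ph\in\M$,
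\[
\frac1k\sum_{t=1}^k\E\,\KL{Q_t}\Ph\le\rho\qquad\text{and}\qquad\frac1k\sum_{t=1}^k\E\,\KL{U_t}\Ph\le\rho .
\]
Then the distributions \eqref{eq:hybrid} satisfy
\begin{equation}\label{eq:exchange}
\Big|\E\Big[R(P_k)-R(P_0)-\frac1k\sum_{t=1}^k\ip{g_{P_{t-1}}}{Q_t-U_t}\Big]\Big|\le92\,e_k .
\end{equation}
\end{proposition}

The proof balances two effects. A subsample of $j$ points determines the derivative up to $O(C/\sqrt j)$, and it carries at most $j\rho$ nats of information about $\boldsymbol\xi$ through the $Q_s$. Each scale $j$ therefore contributes $O\big((C/\sqrt j)\sqrt{j\rho/k}\big)$, which does not depend on $j$. Bounding a bias by an amount of information is due to \cite{RZ,XR}, and such bounds are chained across scales in \cite{AAV}. Here G-smoothness alone supplies the chain.

\section{The Frank-Wolfe Algorithm}\label{sec:FW}

\subsection{FW oracle}
We access $\amb$ through the FW oracle of \cite{SM}, which solves a worst-case expectation problem with loss $g_P$.

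\begin{assumption}[FW oracle]\label{ass:oracle}
For the prescribed accuracy $\eps_0\ge0$, a measurable map $\mathcal F:\M\to\amb$ is available with
$\ip{g_P}{\mathcal F(P)}\ge\sup_{Q\in\amb}\ip{g_P}Q-\eps_0$ for all $P\in\M$.
\end{assumption}

\begin{algo}[FW from a sample]\label{alg}
The input is $\Ph\in\M$ and an integer $k\ge1$.
\begin{enumerate}[label=\arabic*.]
\item Draw $\xi_1,\dots,\xi_k$ independently from $\Ph$ and set $P_0=\frac1k\sum_t\delta_{\xi_t}$.
\item For $t=1,\dots,k$, set $Q_t=\mathcal F(P_{t-1})$ and $P_t=P_{t-1}+\frac1k(Q_t-\delta_{\xi_t})$.
\item Output $P_k=\frac1k\sum_tQ_t\in\amb$.
\end{enumerate}
\end{algo}

Each iteration is a pairwise FW step \cite{LJJ} with stepsize $1/k$, in which the atom to be removed is fixed in advance.

\subsection{Global convergence guarantees}

\begin{theorem}[Global optimality]\label{thm:FW}
Let $R$ be $C$-smooth, let $\amb$ have KL radius $\rho$ around $\Ph$, and let $k\rho\ge1$. The output of Algorithm~\ref{alg} satisfies
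\begin{equation}\label{eq:FW}
\Pr\big[R(P_k)\ge R^*-2\eps_0-200\,e_k\big]\ \ge\ \tfrac14e^{-2k\rho}.
\end{equation}
\end{theorem}

If the sample came from a nearly optimal $P^*$, the exchange inequality would show that the run loses little in expectation, since each $Q_t$ is as good as $P^*$ for the linearized risk, up to $\eps_0$. Sampling from $\Ph$ instead changes the law of the run by at most $k\rho$ in KL divergence.

\begin{corollary}[Oracle complexity]\label{cor:calls}
In the setting of Theorem~\ref{thm:FW}, let $0<\eps\le C\min\{1,\rho\}$, $\kappa=C\rho/\eps$, $\eps_0\le\eps/4$ and $\beta\in(0,1)$. For a suitable $k$, the best output of independent runs of Algorithm~\ref{alg} is $\eps$-optimal with probability at least $1-\beta$ after
\begin{equation}\label{eq:calls}
\frac C\eps\,\exp\big(O(\kappa^2\log^2(2\kappa))\big)\log\frac2\beta
\end{equation}
oracle calls and evaluations of $(R(P),g_P)$.
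\end{corollary}

For a KL ball around an empirical distribution, \eqref{eq:calls} depends on neither the number of data points nor their dimension. With $\rho=\log N$, it gives a quasi-polynomial bound for every smooth function on every convex subset of the $N$-point simplex. Up to the logarithms of $\kappa$, its exponent is the one that \cite{AIM} obtains for bilinear objectives.

If the risk is convex, one full step per run is enough.

\begin{proposition}[Convex risks]\label{prop:convex}
Let $R$ be convex and $C$-smooth, let $\amb$ have KL radius $\rho$ around $\Ph$, and draw $P_0$ as in Algorithm~\ref{alg}. For every $k\ge1$,
\[
\Pr\big[R(\mathcal F(P_0))\ge R^*-2\eps_0-14C/k\big]\ge\tfrac14e^{-2k\rho}.
\]
Thus, in Corollary~\ref{cor:calls}, the bound \eqref{eq:calls} improves to $\exp(O(\kappa))\log(2/\beta)$.
\end{proposition}

\begin{remark}[A concave part does not enter the exponent]\label{rem:concave}
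Let the objective be $R+H$, where $H$ is bounded, measurable and concave on $\amb$. Let the oracle maximize $\ip{g_P}Q+H(Q)$ to accuracy $\eps_0$. Then Theorem~\ref{thm:FW} and Proposition~\ref{prop:convex} hold for $R+H$, with $C$ the constant of $R$ alone. If $H$ is $C_H$-smooth, the algorithm of \cite{SM} implements this oracle with $O(1+C_H/\eps_0)$ worst-case expectations.
\end{remark}

\section{The Price of Nonconcavity}\label{sec:limits}

\subsection{Which ambiguity sets allow global optimization}
Consider randomized algorithms that know $\amb$ completely and can evaluate the pair $(R(P),g_P)$ at any $P\in\M$. Let $\mathsf N(\amb,C,\eps)$ be the smallest number of evaluations with which such an algorithm finds an $\eps$-optimal distribution, with probability at least $2/3$, for every $C$-smooth $R$.

\begin{theorem}[Uniform integrability is necessary and sufficient]\label{thm:dichotomy}
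Let $\amb\subset\M$ be nonempty and convex, and let $0<\eps<C/64$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Even if only convex risks are considered,
\[
\mathsf N(\amb,C,\eps)\ \ge\ \frac{2\eps}C\,\Lambda_{8\sqrt{\eps/C}}(\amb)-2 .
\]
\item Under Assumption~\ref{ass:oracle} with $\eps_0=\eps/8$, restarts of Algorithm~\ref{alg} give
\[
\mathsf N(\amb,C,\eps)\le\exp\big(O(\kappa^2\log^2\kappa)\big),\qquad\kappa=\frac C\eps\log\big(1+2\Lambda_{\eps/(120C)}(\amb)\big),
\]
and the number of oracle calls obeys the same bound.
\item $\mathsf N(\amb,C,\eps)$ is finite for all $\eps>0$ if and only if $\amb$ is uniformly integrable.
\end{enumerate}
\end{theorem}

So if any algorithm can handle all G-smooth risks on $\amb$, restarted FW can. For concave risks, no condition on the convex set $\amb$ is needed \cite{SM}.

\subsection{Optimal exponents}
Now let the risk be known, and let $\amb$ be accessible only through an exact linear oracle. Given any loss $y:\Xi\to\RR$, this oracle returns some maximizer of $\ip yQ$ over $\amb$.

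\begin{theorem}[Oracle lower bounds]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $C,\rho>0$ and $0<\eps\le cC\min\{1,\rho\}$. There are a finite set $\Xi$, a distribution $\Ph$ and a quadratic $C$-smooth risk $R$ such that the following holds. Any randomized algorithm that finds an $\eps$-optimal distribution with probability at least $2/3$, for every compact convex $\amb$ of KL radius $\rho$ around $\Ph$, needs at least
\[
\tfrac13\exp\big(c\,(C\rho/\eps)^2\big)
\]
oracle calls in the worst case. With the bound $\frac13\exp(c\,C\rho/\eps)$, the same holds for a convex quadratic risk.
\end{theorem}

The exponent of Proposition~\ref{prop:convex} is therefore optimal up to a constant. That of Corollary~\ref{cor:calls} is optimal up to the factor $\log^2(2\kappa)$. We do not know whether this factor can be removed.

\section{Nonlinear Distributionally Robust Optimization}\label{sec:NDRO}

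\subsection{The min-max problem}
Without concavity, \eqref{eq:NDRO} may have no approximate saddle point. For example, take $F(x,P)=(x-\E_P[\xi])^2$ with $\X=[0,1]$, $\Xi=\{0,1\}$ and $\amb=\M$. The min-max value is $1/4$ and the max-min value is $0$. Nature must therefore randomize over several distributions.

\begin{theorem}[NDRO solution]\label{thm:NDRO}
Let $\X\subset\RR^n$ be compact and convex with Euclidean diameter $D$. Suppose each $F(\cdot,P)$ is convex with subgradients of norm at most $G$, and each $F(x,\cdot)$ is $C$-smooth. Let $\amb,\eps,\eps_0,\beta$ be as in Corollary~\ref{cor:calls}, and let $J=\lceil(GD/\eps)^2\rceil$. Starting from $x_1\in\X$, repeat the following for $i=1,\dots,J$.
\begin{enumerate}[label={\rm(\alph*)}]
\item Compute $P^i$ by applying Corollary~\ref{cor:calls} to $F(x_i,\cdot)$, with failure probability $\beta/J$.
\item Obtain $x_{i+1}$ by a projected subgradient step on $F(\cdot,P^i)$ with stepsize $D/(G\sqrt J)$.
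\end{enumerate}
With probability at least $1-\beta$, the average $\bar x=\frac1J\sum_ix_i$ satisfies
\[
\sup_{P\in\amb}F(\bar x,P)\ \le\ \min_{x\in\X}\frac1J\sum_{i=1}^JF(x,P^i)+2\eps\ \le\ F^*+2\eps .
\]
\end{theorem}

Thus $\bar x$ is globally $2\eps$-optimal, and it forms a $2\eps$-equilibrium with the uniform lottery on $P^1,\dots,P^J$.

\subsection{Wasserstein ambiguity sets}
By Theorem~\ref{thm:dichotomy} and Example~\ref{ex:sets}, G-smoothness alone is insufficient on Wasserstein balls. It becomes sufficient once the risk is also Lipschitz. Let $W_1$ be the type-1 Wasserstein distance for an arbitrary norm on $\RR^d$. Its balls contain the balls of every higher type with the same center and radius.

\begin{corollary}[Wasserstein balls]\label{cor:W}
Let $\Xi\subset\RR^d$ be closed, and let $\amb$ be a convex subset of a $W_1$-ball of radius $r$ around $\Ph$. Let $R$ be $C$-smooth and $L$-Lipschitz in $W_1$, and let $0<\eps\le C$. A $2\eps$-optimal distribution is found with probability at least $1-\beta$ from the number \eqref{eq:calls} of worst-case expectations over $\amb$, where
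\[
\rho=d\log(3+4Lr/\eps).
\]
\end{corollary}

This bound is singly exponential in a polynomial of $d$ and $1/\eps$, and it does not depend on $\Ph$.

\subsection{Duality for the penalized problem}
For a linear risk, the Gibbs variational principle turns the KL-penalized worst case into an entropic risk under $\Ph$. The exchange inequality extends this formula to all G-smooth risks.

\begin{corollary}[Nonlinear duality]\label{cor:dual}
Let $R$ be $C$-smooth, let $kC\ge1$, and let $P_0$ be the empirical distribution of $k$ independent draws from $\Ph$. Then
\[
-\frac Ck\ \le\ \frac1k\log\E\,e^{kR(P_0)}-\sup_{P\in\M}\big\{R(P)-\KL P\Ph\big\}\ \le\ \frac{92\,C^{3/2}\log_2(2kC)}{\sqrt k}.
\]
\end{corollary}

In the language of nonlinear large deviations, the mean-field approximation of the log-partition function has error $O(C^{3/2}\sqrt k\log(2kC))$ on an arbitrary state space. The bounds of \cite{CD,Eldan,Yan,Augeri} depend on a covering number or a mean width of the set of gradients, which has to be estimated for each model. In Corollary~\ref{cor:dual}, the curvature bound \eqref{eq:smooth} is the only hypothesis.

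\section{Technical Proofs}\label{sec:proofs}

We use the following standard facts; see \cite{BLM}. The KL divergence is jointly convex, and it satisfies the chain rule, the data processing inequality and Pinsker's inequality $\TV^2\le{\rm KL}/2$. For bounded $f$, the Gibbs variational principle reads
\begin{equation}\label{eq:gibbs}
\log\E_\pi e^f=\max_\mu\{\E_\mu f-\KL\mu\pi\},
\end{equation}
with maximizer $d\mu\propto e^fd\pi$. Finally, suppose a function of $m$ independent variables changes by at most $b$ when one variable changes. Then its variance is at most $mb^2/4$, by the Efron-Stein inequality.

\subsection{Proofs of Section~\ref{sec:derivatives} (derivatives)}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\varphi(\gamma)=R(P_\gamma)$. Its right derivative at $\gamma<1$ is $\dR(P_\gamma;Q)/(1-\gamma)$, and its left derivative at $\gamma>0$ is $-\dR(P_\gamma;P)/\gamma$. Both equal $\ip{g_{P_\gamma}}{Q-P}$. So $\varphi$ is differentiable, and \eqref{eq:smooth} reads $|\varphi'(\gamma)-\varphi'(0)|\le C\gamma$. This gives \eqref{eq:taylor}.

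For $a\in\Xi$ let $Z_a=(1-\gamma)P_\gamma+\gamma\delta_a$. Applying \eqref{eq:taylor} twice at the base point $P_\gamma$ gives
\[
|R(Z_a)-R(Z_b)-\gamma\ip{g_{P_\gamma}}{\delta_a-\delta_b}|\le C\gamma^2 .
\]
Both $Z_a$ and $Z_b$ are also reached from $P$ by a step of size $1-(1-\gamma)^2\le2\gamma$, and $Z_a-Z_b=\gamma(\delta_a-\delta_b)$. Hence
\[
|R(Z_a)-R(Z_b)-\gamma\ip{g_P}{\delta_a-\delta_b}|\le4C\gamma^2 .
\]
Subtracting and dividing by $\gamma$ proves \eqref{eq:step}.

If $\gamma=\TV(P,Q)$, we can write $P=(1-\gamma)W+\gamma V$ and $Q=(1-\gamma)W+\gamma V'$ with $W,V,V'\in\M$. Two applications of \eqref{eq:step} at $W$ prove \eqref{eq:lip}.
\end{proof}

By Lemma~\ref{lem:stable}, $R$ and $\osc g_P$ are bounded on $\M$. We may normalize $g_P$ to vanish at a fixed point of $\Xi$. All expectations of $R$ and $g$ below are then finite.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We claim that for all $\gamma\in[0,1]$ and $V\in\M$,
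\begin{equation}\label{eq:bias}
\big|\E R((1-\gamma)S+\gamma V)-R((1-\gamma)P+\gamma V)\big|\le C/m .
\end{equation}
Replace $P_i$ by $\delta_{\zeta_i}$ for one index at a time. Before and after replacement $i$, the argument of $R$ is $(1-w)W+wP_i$ and $(1-w)W+w\delta_{\zeta_i}$, where $w=(1-\gamma)/m$ and $W\in\M$ is independent of $\zeta_i$. Expand both at $W$ by \eqref{eq:taylor}. The linear terms have equal expectations, so the expected risks differ by at most $Cw^2$. Summing over $i$ proves \eqref{eq:bias}. The case $\gamma=0$ is the first assertion.

By \eqref{eq:taylor}, for every $W\in\M$ the number $\gamma\ip{g_W}{\delta_a-\delta_b}$ is within $C\gamma^2$ of
\[
R((1-\gamma)W+\gamma\delta_a)-R((1-\gamma)W+\gamma\delta_b).
\]
Use this for $W=S$ and $W=P$, and apply \eqref{eq:bias} with $V=\delta_a$ and $V=\delta_b$. We get $|\E\Delta|\le2C\gamma+2C/(m\gamma)$. The choice $\gamma=m^{-1/2}$ gives the second assertion.

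By \eqref{eq:lip}, changing one $\zeta_i$ changes $\Delta$ by at most $10C/m$. So $\operatorname{Var}\Delta\le25C^2/m$ and $\E\Delta^2\le41C^2/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exchange}]
Put $u=C\sqrt{\rho/k}$, so that $C/k\le u$. Given $\boldsymbol\xi$, draw the following variables independently:
\[
\zeta_t\sim Q_t\ \text{ and }\ \xi'_t\sim U_t\ \text{ for }t\in[k],\qquad \tau_1,\tau_2,\dots\ \text{ uniform on }[k].
\]
Define the sampled hybrids $S_t=\frac1k\big(\sum_{s\le t}\delta_{\zeta_s}+\sum_{s>t}\delta_{\xi_s}\big)$. For sequences $A=(A_t)_{t\in[k]}$ and $B=(B_t)_{t\in[k]}$ of random distributions, let
\[
\Gamma(A)=\frac1k\sum_{t=1}^k\E\ip{g_{A_t}}{\delta_{\xi_t}-\delta_{\xi'_t}},\qquad
\sigma(A,B)^2=\frac1k\sum_{t=1}^k\E\ip{g_{A_t}-g_{B_t}}{\delta_{\xi_t}-\delta_{\xi'_t}}^2 .
\]
The function $\sigma$ satisfies the triangle inequality. We write $S=(S_t)_{t\in[k]}$ and $P=(P_t)_{t\in[k]}$.

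\smallskip\noindent\emph{Step 1: the left side of \eqref{eq:exchange} is at most $18u+|\Gamma(S)|$.}
We have $S_0=P_0$. Lemma~\ref{lem:sample}, applied given $\boldsymbol\xi$, shows that $|\E R(S_k)-\E R(P_k)|\le C/k$.

Let $W_t$ be the empirical distribution of $\zeta_1,\dots,\zeta_{t-1},\xi_{t+1},\dots,\xi_k$, with $W_1=\Ph$ if $k=1$. Then $S_t$ and $S_{t-1}$ are reached from $W_t$ by steps of size $1/k$ toward $\delta_{\zeta_t}$ and $\delta_{\xi_t}$. Given $\boldsymbol\xi$ and $W_t$, the point $\zeta_t$ has law $Q_t$. Hence \eqref{eq:taylor} gives
\[
\Big|\E[R(S_t)-R(S_{t-1})]-\frac1k\E\big[\ip{g_{W_t}}{Q_t-U_t}-\ip{g_{W_t}}{\delta_{\xi_t}-U_t}\big]\Big|\le\frac C{k^2}.
\]
Replace $W_t$ by $S_{t-1}$ in the first pairing and by $S_t$ in the second. By \eqref{eq:step}, each pairing changes by at most $5C/k$. Given $\boldsymbol\xi$ and $S_t$, the point $\xi'_t$ has law $U_t$. Summing over $t$ therefore yields
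\[
\Big|\E[R(P_k)-R(P_0)]-\frac1k\sum_t\E\ip{g_{S_{t-1}}}{Q_t-U_t}+\Gamma(S)\Big|\le\frac{12C}k\le12u .
\]
By Lemma~\ref{lem:sample}, the function $\E[g_{S_{t-1}}\mid\boldsymbol\xi]-g_{P_{t-1}}$ has oscillation at most $4C/\sqrt k$. The triangle inequality through $\Ph$, followed by Pinsker's and Jensen's inequalities, gives $\frac1k\sum_t\E\TV(Q_t,U_t)\le\sqrt{2\rho}$. Replacing $g_{S_{t-1}}$ by $g_{P_{t-1}}$ thus costs at most $4\sqrt2\,u\le6u$.

\smallskip\noindent\emph{Step 2: decoupling.}
Say that a random variable $Z$ has \emph{cost $I$} if, for some fixed distribution $\pi$,
\[
\E\,\KL{{\rm Law}(Z\mid\boldsymbol\xi,\boldsymbol\xi')}{\pi}\le I .
\]
Suppose $Z$ has cost $I$, and for each $t$ both $A_t$ and $B_t$ are functions of $(Z,\xi_{>t})$. We claim that
\begin{equation}\label{eq:decouple}
|\Gamma(A)-\Gamma(B)|\le\sigma(A,B)\sqrt{2I/k}.
\end{equation}

Let $D_t=\ip{g_{A_t}-g_{B_t}}{\delta_{\xi_t}-\delta_{\xi'_t}}$. Let $\E_0$ refer to the law under which $(\boldsymbol\xi,\boldsymbol\xi')$ is distributed as before and $Z\sim\pi$ is independent of it. The true law of $(\boldsymbol\xi,\boldsymbol\xi',Z)$ has KL divergence at most $I$ from this law.

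Let $\mathcal G_t$ be generated by $Z$ and $(\xi_s,\xi'_s)_{s>t}$. Under $\E_0$ and given $\mathcal G_t$, the points $\xi_t$ and $\xi'_t$ are independent with common law $U_t$, while $A_t$, $B_t$ and $D_{t+1},\dots,D_k$ are fixed. So $D_t$ is conditionally symmetric. As in \cite{Pena}, for every $\lambda\in\RR$,
\[
\E_0\big[e^{\lambda D_t-\lambda^2D_t^2/2}\mid\mathcal G_t\big]=\E_0\big[\cosh(\lambda D_t)\,e^{-\lambda^2D_t^2/2}\mid\mathcal G_t\big]\le1 .
\]
Conditioning successively for $t=1,\dots,k$ gives $\E_0\exp\big(\lambda\sum_tD_t-\frac{\lambda^2}2\sum_tD_t^2\big)\le1$. By \eqref{eq:gibbs}, under the true law,
\[
\lambda\,\E\sum_tD_t\le I+\tfrac12\lambda^2k\,\sigma(A,B)^2 .
\]
Optimizing over $\lambda$ of either sign proves \eqref{eq:decouple}.

\smallskip\noindent\emph{Step 3: subsamples.}
For $j\ge1$, define
\[
S^j_t=\frac1j\sum_{i\le j}\big(\mathbf 1_{\{\tau_i\le t\}}\delta_{\zeta_{\tau_i}}+\mathbf 1_{\{\tau_i>t\}}\delta_{\xi_{\tau_i}}\big),\qquad Z_j=(\tau_i,\zeta_{\tau_i})_{i\le j}.
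\]
Then $S^j_t$ is a function of $(Z_j,\xi_{>t})$.

The variable $Z_j$ has cost $j\rho$. To see this, let $\pi$ be its law when the $\zeta_s$ are drawn independently from $\Ph$. Given $\boldsymbol\xi,\boldsymbol\xi'$ and the indices, the divergence is the sum of $\KL{Q_s}\Ph$ over the distinct values $s$ among $\tau_1,\dots,\tau_j$. This is at most $\sum_{i\le j}\KL{Q_{\tau_i}}\Ph$, whose mean is at most $j\rho$. In the same way, $(\tau_1,\dots,\tau_j,\zeta_1,\dots,\zeta_k)$ has cost $k\rho$.

Given $\boldsymbol\xi,\boldsymbol\xi'$ and all $\zeta_s$, the measure $S^j_t$ is the empirical distribution of $j$ independent draws from $S_t$. Given only $\boldsymbol\xi,\boldsymbol\xi'$, the measure $S_t$ is a sample of $P_t$ of the kind in Lemma~\ref{lem:sample}, with $m=k$. That lemma, with $(a,b)=(\xi_t,\xi'_t)$, gives
\begin{equation}\label{eq:sigma}
\sigma(S^j,S)\le7C/\sqrt j,\qquad\sigma(S,P)\le7C/\sqrt k .
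\end{equation}

\smallskip\noindent\emph{Step 4: chaining.}
Let $j_0=\lceil1/\rho\rceil\le k$ and $j_l=4^lj_0$. Let $q\ge0$ be the smallest integer with $j_q\ge k$. Then $q\le1+\frac12\log_2(k\rho)$.

The chain starts at $B_t=\frac1k\big(t\Ph+\sum_{s>t}\delta_{\xi_s}\big)$. This depends only on $\xi_{>t}$, so $\Gamma(B)=0$. Since $\TV(P_t,B_t)\le\frac1k\sum_s\TV(Q_s,\Ph)$, we have
\[
\E\TV(P_t,B_t)^2\le\min\{1,\rho/2\}\le1/j_0 .
\]
By \eqref{eq:lip}, $\sigma(P,B)\le10C/\sqrt{j_0}$. Together with \eqref{eq:sigma}, this gives
\[
\sigma(S^{j_0},B)\le\frac{24C}{\sqrt{j_0}},\qquad\sigma(S^{j_l},S^{j_{l-1}})\le\frac{21C}{\sqrt{j_l}}\quad(1\le l\le q),\qquad\sigma(S,S^{j_q})\le\frac{7C}{\sqrt k}.
\]
Apply \eqref{eq:decouple} to these links, with costs $j_0\rho$, $j_l\rho$ and $k\rho$ respectively. We obtain
\[
|\Gamma(S)|\le\sqrt2\,(24+21q+7)\,u\le\big(74+15\log_2(k\rho)\big)u .
\]
Adding the $18u$ from Step 1 gives at most $92u\log_2(2k\rho)=92e_k$.
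\end{proof}

\subsection{Proofs of Section~\ref{sec:FW} (FW algorithm)}

Suppose $\KL P\Ph\le\rho$ and $E\subset\Xi^k$ is Borel. The data processing inequality gives
$k\rho\ge P^{\otimes k}(E)\log\big(1/\Ph^{\otimes k}(E)\big)-\log2$. Hence
\begin{equation}\label{eq:change}
P^{\otimes k}(E)\ge\tfrac12\quad\Longrightarrow\quad\Ph^{\otimes k}(E)\ge\tfrac14e^{-2k\rho}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:FW}]
Choose $P^*\in\amb$ with $R(P^*)\ge R^*-e_k$, and run the algorithm on $\boldsymbol\xi\sim(P^*)^{\otimes k}$. Define
\begin{equation}\label{eq:Y}
Y=R(P_k)-R(P^*)-\frac1k\sum_{t=1}^k\ip{g_{P_{t-1}}}{Q_t-P^*}.
\end{equation}
Proposition~\ref{prop:exchange} applies with $U_t=P^*$. Lemma~\ref{lem:sample} gives $\E R(P_0)\ge R(P^*)-e_k$. Therefore
\begin{equation}\label{eq:EY}
\E Y\ge-93\,e_k .
\end{equation}
This step used only that $P^*$ and the $Q_t$ have KL divergence at most $\rho$ from $\Ph$.

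By Assumption~\ref{ass:oracle}, each pairing in \eqref{eq:Y} is at least $-\eps_0$. Hence $\E[R^*-R(P_k)]\le\eps_0+94e_k$. The variable $R^*-R(P_k)$ is nonnegative, because $P_k\in\amb$. By Markov's inequality, the event in \eqref{eq:FW} has probability at least $1/2$ under $(P^*)^{\otimes k}$. This event is determined by $\boldsymbol\xi$, so \eqref{eq:change} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:calls}]
The hypothesis on $\eps$ gives $\kappa\ge\max\{1,\rho\}$. Let $K=a\kappa^2\log^2(2\kappa)$, where $a$ is a sufficiently large universal constant, and let $k=\lceil K/\rho\rceil$. Then $K\le k\rho\le2K$ and $k\le2KC/\eps$. Moreover,
\[
200e_k\le200\,\eps\kappa\log_2(4K)/\sqrt K\le\eps/2 .
\]
Each run is thus $\eps$-optimal with probability at least $\frac14e^{-4K}$, and $\lceil4e^{4K}\log(1/\beta)\rceil$ runs suffice. A run uses $k$ oracle calls and $k+1$ evaluations.
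\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Choose $P^*\in\amb$ with $R(P^*)\ge R^*-C/k$, and let $\boldsymbol\xi\sim(P^*)^{\otimes k}$. By convexity and Assumption~\ref{ass:oracle},
\[
R(\mathcal F(P_0))\ge R(P_0)+\ip{g_{P_0}}{\mathcal F(P_0)-P_0}\ge R(P_0)+\frac1k\sum_t\ip{g_{P_0}}{P^*-\delta_{\xi_t}}-\eps_0 .
\]
The measure $P_0$ is reached by a step of size $1/k$ from a distribution $W$ that is independent of $\xi_t$. Since $\E\ip{g_W}{P^*-\delta_{\xi_t}}=0$, \eqref{eq:step} shows that each pairing in the sum has mean at least $-5C/k$. With Lemma~\ref{lem:sample}, we get $\E[R^*-R(\mathcal F(P_0))]\le\eps_0+7C/k$. Markov's inequality and \eqref{eq:change} give the probability bound. For the complexity bound, take $k=\lceil28C/\eps\rceil$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:concave}]
Choose $P^*$ nearly optimal for $R+H$. The modified oracle gives $\ip{g_{P_{t-1}}}{Q_t-P^*}\ge H(P^*)-H(Q_t)-\eps_0$. Concavity gives $H(P_k)\ge\frac1k\sum_tH(Q_t)$. Hence $(R+H)(P_k)-(R+H)(P^*)\ge Y-\eps_0$, and the proof of Theorem~\ref{thm:FW} continues unchanged. For Proposition~\ref{prop:convex}, use the oracle inequality once, at $P_0$.
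\end{proof}

\subsection{Proofs of Section~\ref{sec:limits} (price of nonconcavity)}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
\emph{(i) Lower bound.} Let $\eta=8\sqrt{\eps/C}<1$. The claim is trivial if $\Lambda_\eta(\amb)\le2/\eta$. Otherwise fix any $\Lambda$ with $2/\eta\le\Lambda<\Lambda_\eta(\amb)$, and let $M=\lfloor\eta\Lambda/2\rfloor\ge1$.

Condition \eqref{eq:UI} fails for every reference measure. For $j=1,\dots,M$, choose $P_j\in\amb$ and a set $B_j$ that violate it for the reference $\frac1{j-1}\sum_{i<j}P_i$. For $j=1$ the reference is arbitrary. Then
\[
P_j(B_j)>\eta\qquad\text{and}\qquad\sum_{i<j}P_i(B_j)\le\frac{j-1}\Lambda .
\]
Summing over $j$ gives $\sum_i\sum_{j>i}P_i(B_j)\le M^2/(2\Lambda)\le M\eta/4$. So the set $\mathcal I$ of indices $i$ with $\sum_{j>i}P_i(B_j)\le\eta/2$ has at least $M/2$ elements. The sets $A_i=B_i\setminus\bigcup_{j>i}B_j$ are disjoint, and $P_i(A_i)\ge\eta/2$ for $i\in\mathcal I$.

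For $i\in\mathcal I$, define
\[
R_i(P)=\frac C2\Big(P(A_i)-\frac\eta4\Big)_+^2,\qquad g_P=C\Big(P(A_i)-\frac\eta4\Big)_+\mathbf 1_{A_i}.
\]
This risk is convex and $C$-smooth, and its supremum over $\amb$ is at least $C\eta^2/32=2\eps$. Say that $P$ \emph{detects} $i$ if $P(A_i)>\eta/4$. One distribution detects at most $4/\eta$ indices.

Fix the random seed of an algorithm with $T$ evaluations, and run it on the zero risk. If neither a query nor the output detects $i$, then the run on $R_i$ is identical and fails. Averaging over the seed and over $i\in\mathcal I$ gives $\frac23\le(T+1)\frac4\eta\cdot\frac2M$. Hence
\[
T\ge\frac{\eta M}{12}-1\ge\frac{\eta^2\Lambda}{24}-2\ge\frac{2\eps}C\Lambda-2 .
\]
Now let $\Lambda\uparrow\Lambda_\eta(\amb)$.

\smallskip\emph{(ii) Upper bound.} Let $\eta=\eps/(120C)$, and assume $\Lambda=2\Lambda_\eta(\amb)$ is finite. Choose $\Ph$ satisfying \eqref{eq:UI}, and put $\rho=\log(1+\Lambda)>1$. For $P\in\amb$, let $\underline P$ be the minimum of the measures $P$ and $\Lambda\Ph$, and define
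\[
P'=\underline P+(1-\underline P(\Xi))\Ph .
\]
The map $P\mapsto P'$ is measurable, since $\underline P(A)$ is the infimum of $P(A\cap B)+\Lambda\Ph(A\setminus B)$ over a countable generating algebra of sets $B$. By \eqref{eq:UI}, $\TV(P,P')\le1-\underline P(\Xi)\le\eta$. Also $P'\le(1+\Lambda)\Ph$, so $\KL{P'}\Ph\le\rho$.

Choose $P^*\in\amb$ with $R(P^*)\ge R^*-e_k$. Run Algorithm~\ref{alg}, with the oracle for $\amb$, on $k$ independent draws from $(P^*)'$. Define $Y$ by \eqref{eq:Y}. Let $Y'$ be the same expression with $P^*$ replaced by $(P^*)'$ and each $Q_t$ replaced by $Q_t'$, also inside the hybrids \eqref{eq:hybrid}. By \eqref{eq:EY}, $\E Y'\ge-93e_k$.

Neither $Y$ nor $Y'$ changes when a linear functional is subtracted from $R$. To compare them we may therefore assume $g_{\Ph}=0$. Then $\osc g_P\le5C$ for all $P$ by \eqref{eq:step}, and so $R$ is $5C$-Lipschitz in $\TV$. The passage from $Y$ to $Y'$ has three effects:
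\begin{itemize}
\item the two risk values change by at most $10C\eta$ in total;
\item changing $Q_t-P^*$ alters each pairing by at most $10C\eta$;
\item changing $g_{P_{t-1}}$ alters each pairing by at most $10C\eta$, by \eqref{eq:lip}.
\end{itemize}
Thus $|Y-Y'|\le30C\eta=\eps/4$. For the original risk it follows that $\E[R^*-R(P_k)]\le\eps_0+94e_k+\eps/4$.

Apply Markov's inequality, and then \eqref{eq:change} to $(P^*)'$. A run started from a sample of $\Ph$ has error at most $2\eps_0+200e_k+\eps/2$ with probability at least $\frac14e^{-2k\rho}$. Choose $k$ and the number of runs as in the proof of Corollary~\ref{cor:calls}, for accuracy $\eps/2$ and $\beta=1/3$. The prefactor $C/\eps\le\kappa$ is absorbed into the exponential.

\smallskip\emph{(iii) Equivalence.} Necessity follows from (i). A uniformly integrable set is dominated by one probability measure, so it is separable in total variation. Fix a dense sequence in $\amb$, and let $\mathcal F(P)$ be its first element that is $\eps_0$-optimal for the loss $g_P$. For $\eps_0>0$ this map satisfies Assumption~\ref{ass:oracle}, so (ii) applies.
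\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As in oracle lower bounds for norm maximization \cite{BGKKLS}, we add to a convex set a random point that a fixed linear query rarely exposes. Here the convex set is a section of a KL ball.

\smallskip\emph{Parameters.} Let $N_0=2^{32}$, $N=\max\{N_0,\lfloor e^\rho\rfloor\}$ and $\theta^2=\min\{1,(e^\rho-1)/(N-1)\}$. Treating the cases $e^\rho\ge N_0$ and $e^\rho<N_0$ separately, we find
\begin{equation}\label{eq:theta}
\theta^2\ge\min\{1,\rho\}/N_0,\qquad\theta^2\log N\ge\rho/N_0 .
\end{equation}
For an integer $M\ge1$ chosen below, let $A=[M]\times[N]$, and let $u$ be uniform on $A$. Let $\mathcal S$ be the set of distributions on $A$ that give mass $1/M$ to each row $\{i\}\times[N]$. For $p\in\mathcal S$, put $p^\theta=u+\theta(p-u)$. Since $p\le Nu$,
\[
\KL{p^\theta}u\le\log\big(1+\theta^2\chi^2(p\,\|\,u)\big)\le\log\big(1+\theta^2(N-1)\big)\le\rho .
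\]
For $\alpha\in[N]^M$, let $p_\alpha\in\mathcal S$ be uniform on the points $(i,\alpha_i)$. Define
\[
\mathcal K_0=\Big\{p\in\mathcal S:\KL pu\le\frac{\log N}{32}\Big\},\qquad\mathcal K_\alpha=\operatorname{conv}(\mathcal K_0\cup\{p_\alpha\}).
\]

\emph{The set $\mathcal K_0$ is small in the Euclidean norm.} Let $p\in\mathcal K_0$, and let $\pi_i$ be the largest atom of its conditional distribution on row $i$. That conditional distribution has KL divergence at least $\pi_i\log N-\log2$ from the uniform one. These divergences average to $\KL pu$, so $\frac1M\sum_i\pi_i\le\frac1{16}$. Therefore
\begin{equation}\label{eq:norms}
\|p-u\|_2^2\le\|p\|_2^2\le\frac1{M^2}\sum_i\pi_i\le\frac1{16M},\qquad\text{whereas}\qquad\|p_\alpha-u\|_2^2=\frac{1-1/N}M .
\end{equation}

\emph{A fixed query rarely exposes $p_\alpha$.} Fix $y\in\RR^A$, let $\alpha$ be uniform, and let $E$ be the event $\ip y{p_\alpha}>\max_{p\in\mathcal K_0}\ip yp$. We claim that
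\begin{equation}\label{eq:hide}
\Pr[E]\le N^{-M/32}.
\end{equation}
The argument is Csisz\'ar's \cite{Csiszar}. If $\Pr[E]>0$, then $\bar p=\E[p_\alpha\mid E]$ lies in $\mathcal S\setminus\mathcal K_0$. The conditional law of $\alpha$ given $E$ has KL divergence $\log(1/\Pr[E])$ from the uniform law. This is at least the sum of the divergences of its $M$ marginals, which equals $M\,\KL{\bar p}u>\frac M{32}\log N$.

\smallskip\emph{The convex instance.} Take $\Xi=A$, $\Ph=u$ and $R(P)=\frac C4\|P-u\|_2^2$. This risk is $C$-smooth, since $\|Q-P\|_2^2\le2$. Let $\amb_0=\{p^\theta:p\in\mathcal K_0\}$, and define $\amb_\alpha$ likewise from $\mathcal K_\alpha$. By \eqref{eq:norms}, the optimal value is at most $C\theta^2/(64M)$ on $\amb_0$ and at least $C\theta^2/(8M)$ on $\amb_\alpha$.

Take $M=\lfloor C\theta^2/(20\eps)\rfloor$, so that these values differ by more than $2\eps$. By \eqref{eq:theta}, for small $c$ we have $M\ge1$ and $M\log N=\Omega(C\rho/\eps)$.

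\smallskip\emph{The general instance.} Let $B=\{-1,1\}^A$, and let $v$ be uniform on $B$. Take $\Xi=A\sqcup B$, $\Ph=(u+v)/2$, and
\[
R(P)=\frac C4\sum_{a\in A}\sum_{b\in B}P(a)P(b)\,\big(b_a-\ip bu\big).
\]
For $D=Q-P$ we have $\|D_A\|_1+\|D_B\|_1\le2$. So this quadratic form satisfies $|R(D)|\le\frac C2\|D_A\|_1\|D_B\|_1\le\frac C2$. The sum in \eqref{eq:smooth} equals $-2\gamma^2R(D)$, and hence $R$ is $C$-smooth. Let
\[
\amb_0=\big\{(p^\theta+q)/2:\ p\in\mathcal K_0,\ \KL qv\le\rho\big\},
\]
and define $\amb_\alpha$ likewise from $\mathcal K_\alpha$. These sets are compact and convex, with KL radius $\rho$ around $\Ph$. With $m(q)=\E_q[b]\in\RR^A$,
\[
R\big((p^\theta+q)/2\big)=\frac{C\theta}{16}\ip{m(q)}{p-u}.
\]
Put $w=\frac{C\theta}{16}\sqrt{\rho/M}$. The divergence $\KL qv$ is at least the sum of the divergences of the marginals, so Pinsker's inequality gives $\|m(q)\|_2^2\le2\rho$. By \eqref{eq:norms}, the optimal value on $\amb_0$ is at most $\frac{\sqrt2}4w$.

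Suppose $M\ge\rho$. Let $q$ be the product measure with mean $\sqrt{\rho/M}$ in the coordinates $(i,\alpha_i)$ and mean zero elsewhere. Each biased coordinate has ${\rm KL}\le\chi^2=\rho/M$, so $\KL qv\le\rho$. The optimal value on $\amb_\alpha$ is therefore at least $(1-1/N)w$. The two values differ by more than $w/2$.

Take $M=\lfloor\rho\,(C\theta/(64\eps))^2\rfloor$, so that $w/2\ge2\eps$. By \eqref{eq:theta}, for small $c$ we have $M\ge\max\{1,\rho\}$ and $M\log N=\Omega((C\rho/\eps)^2)$.

\smallskip\emph{Conclusion.} In either instance, fix an exact oracle for $\amb_0$. Let the oracle for $\amb_\alpha$ give the same answer whenever that answer is optimal over $\amb_\alpha$. The answers to a query $y$ can then differ only on the event $E$ for the restriction of $y$ to $A$.

Consider an algorithm with at most $T$ calls, and run it with the same seed on $\amb_0$ and on $\amb_\alpha$, with $\alpha$ uniform. Its queries on $\amb_0$ are independent of $\alpha$. By \eqref{eq:hide}, the two runs differ with probability at most $TN^{-M/32}$. No output is $\eps$-optimal for both sets, and both runs succeed with probability at least $1/3$. Hence $T\ge\frac13N^{M/32}$, which gives both bounds after decreasing $c$ if necessary.
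\end{proof}

\subsection{Proofs of Section~\ref{sec:NDRO} (NDRO)}

\begin{proof}[Proof of Theorem~\ref{thm:NDRO}]
With probability at least $1-\beta$, every $P^i$ is $\eps$-optimal for $F(x_i,\cdot)$. On this event, convexity in $x$ gives
\[
\sup_{P\in\amb}F(\bar x,P)\le\frac1J\sum_i\sup_{P\in\amb}F(x_i,P)\le\frac1J\sum_iF(x_i,P^i)+\eps .
\]
With $h=D/(G\sqrt J)$, each subgradient step satisfies, for every $x\in\X$,
\[
F(x_i,P^i)-F(x,P^i)\le\frac{\|x_i-x\|_2^2-\|x_{i+1}-x\|_2^2}{2h}+\frac{hG^2}2 .
\]
The right side averages to at most $GD/\sqrt J\le\eps$. This proves the first inequality. The second holds because each $P^i$ lies in $\amb$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:W}]
Let $s=\eps/(4L)$ and $b=r+s$. Let $w\in\RR^d$ be independent noise with density proportional to $e^{-d\|w\|}$, so that $\E\|w\|=1$. Let $\Pi:\RR^d\to\Xi$ be a Borel nearest-point map. For $P\in\M$, let $\widetilde P$ be the law of $\Pi(\xi+sw)$ with $\xi\sim P$. Since $\|\Pi(\xi+sw)-\xi\|\le2s\|w\|$, we have $|R(\widetilde P)-R(P)|\le2Ls=\eps/2$.

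For fixed points $\xi$ and $\hat\xi$,
\[
\KL{{\rm Law}(\xi+sw)}{{\rm Law}(\hat\xi+bw)}=d\log\frac bs-d+\frac db\,\E\|\xi-\hat\xi+sw\| .
\]
For $P\in\amb$, average this over a coupling of $P$ and $\Ph$ with $\E\|\xi-\hat\xi\|\le r$. The last term then has mean at most $d$. By joint convexity and data processing, the convex set $\widetilde\amb=\{\widetilde P:P\in\amb\}$ has KL radius $d\log(b/s)\le\rho$ around the law of $\Pi(\hat\xi+bw)$, where $\hat\xi\sim\Ph$.

Maximizing $\ip g{\cdot}$ over $\widetilde\amb$ is the worst-case expectation problem over $\amb$ with loss $\xi\mapsto\E\,g(\Pi(\xi+sw))$. Apply Corollary~\ref{cor:calls} to $\widetilde\amb$. Its output has the form $\widetilde P$, where $P\in\amb$ is the average of the oracle answers in the best run. On success, $R(P)\ge R(\widetilde P)-\eps/2\ge R^*-2\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dual}]
Write $\Phi_k=\frac1k\log\E\,e^{kR(P_0)}$, and let $\Phi$ be the supremum in the statement. Inserting $\mu=P^{\otimes k}$ in \eqref{eq:gibbs} and using Lemma~\ref{lem:sample} gives $\Phi_k\ge\Phi-C/k$.

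For the upper bound, let $g=g_{\Ph}$. Replace $R$ by $R-\ip g\cdot$, and replace $\Ph$ by the distribution proportional to $e^g\Ph$. This shifts $\Phi_k$ and $\Phi$ by the same constant. By \eqref{eq:taylor}, the new risk has oscillation at most $C$ on $\M$.

The measure $\mu\propto e^{kR(P_0)}\Ph^{\otimes k}$ now has density at most $e^{kC}$. Let $\boldsymbol\xi\sim\mu$, with conditional laws $U_t$ as in Proposition~\ref{prop:exchange}. By the chain rule, $\sum_t\E\,\KL{U_t}\Ph=\KL\mu{\Ph^{\otimes k}}\le kC$. Apply Proposition~\ref{prop:exchange} with $Q_t=U_t$ and $\rho=C$. The sum in \eqref{eq:exchange} vanishes, and $P_k=\frac1k\sum_tU_t$. By \eqref{eq:gibbs} and convexity of the divergence,
\[
\Phi_k=\E R(P_0)-\frac1k\sum_t\E\,\KL{U_t}\Ph\le\E\big[R(P_k)-\KL{P_k}\Ph\big]+92e_k\le\Phi+92e_k .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIM} S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz, \emph{AM with multiple Merlins}, arXiv:1401.6848, 2014.

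\bibitem{AKK} S.~Arora, D.~Karger, and M.~Karpinski, \emph{Polynomial time approximation schemes for dense instances of NP-hard problems}, J. Comput. System Sci., 58 (1999).

\bibitem{AAV} A.~R. Asadi, E.~Abbe, and S.~Verd\'u, \emph{Chaining mutual information and tightening generalization bounds}, NeurIPS, 2018.

\bibitem{Augeri} F.~Augeri, \emph{A transportation approach to the mean-field approximation}, arXiv:1903.08021, 2019.

\bibitem{BCCF} M.~Bernasconi, M.~Castiglioni, A.~Celli, and G.~Farina, \emph{A unifying framework for quasi-polynomial optimization of fixed-degree polynomials}, arXiv:2607.25693, 2026.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{BGKKLS} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits, \emph{Deterministic and randomized polynomial-time approximation of radii}, Mathematika, 48 (2001).

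\bibitem{CD} S.~Chatterjee and A.~Dembo, \emph{Nonlinear large deviations}, arXiv:1401.3495, 2014.

\bibitem{CFS} G.~Chen, S.~Fattahi, and S.~Shafiee, \emph{Oracle-based distributionally robust optimization under optimal transport ambiguity sets}, arXiv:2608.03075, 2026.

\bibitem{Csiszar} I.~Csisz\'ar, \emph{Sanov property, generalized I-projection and a conditional limit theorem}, Ann. Probab., 12 (1984).

\bibitem{KHE} E.~de Klerk, D.~den Hertog, and G.~Elabwabi, \emph{On the complexity of optimization over the standard simplex}, European J. Oper. Res., 191 (2008).

\bibitem{Pena} V.~H. de la Pe\~na, \emph{A general class of exponential inequalities for martingales and ratios}, Ann. Probab., 27 (1999).

\bibitem{Eldan} R.~Eldan, \emph{Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations}, arXiv:1612.04346, 2016.

\bibitem{FB} L.-B. Fiechtner and J.~Blanchet, \emph{Wasserstein distributionally robust regret optimization}, arXiv:2504.10796, 2025.

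\bibitem{GL} S.~Ghosh and H.~Lam, \emph{Robust analysis in stochastic simulation: computation and performance guarantees}, Oper. Res., 67 (2019).

\bibitem{GGR} O.~Goldreich, S.~Goldwasser, and D.~Ron, \emph{Property testing and its connection to learning and approximation}, J. ACM, 45 (1998).

\bibitem{KBG} C.~Kent, J.~Blanchet, and P.~Glynn, \emph{Frank-Wolfe methods in probability space}, arXiv:2105.05352, 2021.

\bibitem{KFTSL} A.~Kharitenko, M.~Fochesato, A.~Tsiamis, N.~Schmid, and J.~Lygeros, \emph{Distributionally robust optimization over Wasserstein balls with i.i.d. structure}, arXiv:2503.23543, 2025.

\bibitem{KSW} D.~Kuhn, S.~Shafiee, and W.~Wiesemann, \emph{Distributionally robust optimization}, arXiv:2411.02549, 2024.

\bibitem{LJ} S.~Lacoste-Julien, \emph{Convergence rate of Frank-Wolfe for non-convex objectives}, arXiv:1607.00345, 2016.

\bibitem{LJJ} S.~Lacoste-Julien and M.~Jaggi, \emph{On the global linear convergence of Frank-Wolfe optimization variants}, NeurIPS, 2015.

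\bibitem{LMM} R.~J. Lipton, E.~Markakis, and A.~Mehta, \emph{Playing large games using simple strategies}, ACM EC, 2003.

\bibitem{MS} C.~Mathieu and W.~Schudy, \emph{Yet another algorithm for dense max cut: go greedy}, SODA, 2008.

\bibitem{RZ} D.~Russo and J.~Zou, \emph{Controlling bias in adaptive data analysis using information theory}, AISTATS, 2016.

\bibitem{SM} M.~R. Sheriff and P.~Mohajerin Esfahani, \emph{Nonlinear distributionally robust optimization}, arXiv:2306.03202, 2023.

\bibitem{XR} A.~Xu and M.~Raginsky, \emph{Information-theoretic analysis of generalization capability of learning algorithms}, NeurIPS, 2017.

\bibitem{Yan} J.~Yan, \emph{Nonlinear large deviations: beyond the hypercube}, arXiv:1703.08887, 2017.

\end{thebibliography}

\end{document}
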